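\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\title{Tight Bounds for Incentive-Compatible Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study incentive-compatible (IC) mechanisms that identify the top $\alpha$ fraction of $n$ agents, each of whom reviews at most $\Delta$ others. Babichenko, Dean and Tennenholtz showed that for $1\le\Delta=o(n)$ the best worst-case quality lies between $\alpha$ and $(1+\alpha)/2$. We prove that it is exactly $\alpha$.

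We then consider $\Delta=\delta n$, allowing probabilistic mechanisms. The best quality is strictly below $\alpha$ for every $\delta>0$, but for fixed $\alpha$ the loss is only $e^{-\Theta(1/\delta)}$ as $\delta\to0$. The previous guarantee lost $\delta$. Finally, for every $\alpha$ we find the exact point at which the reviews become useless in the worst case: a mechanism that ignores them is optimal if and only if $\delta\ge\min\{1-\alpha,1/2\}$.
\end{abstract}

\section{Introduction}
A community often decides which of its members deserve a distinction by asking the members themselves. For example:
\begin{enumerate}
\item Applicants for research funding grade competing proposals.
\item Students in a large course mark each other's work, and the best receive honours.
\item Traders on a platform rate their partners, and the best receive a badge.
\end{enumerate}
Since the distinction depends on relative standing, an agent can gain by lowering the grades of others. An incentive-compatible (IC) mechanism removes this gain by making each agent's outcome independent of the reviews that the agent writes. Babichenko, Dean and Tennenholtz~\cite{BDT} asked how accurately such a mechanism can separate the top-rated (``worthy'') agents from the rest. They defined the quality of a mechanism as the fraction of correct decisions minus the fraction of wrong ones, in the worst case, as the number of agents $n$ grows. The best quality depends on the fraction $\alpha$ that defines the top and on the largest number $\Delta$ of reviews written by one agent.

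\subsection{Our contribution}
The main theorem of~\cite{BDT} places the best quality between $\alpha$ and $(1+\alpha)/2$ when $\Delta=o(n)$.\footnote{Theorem~5 in the arXiv version of~\cite{BDT} is printed with an equality sign before $(1+\alpha)/2$. Its proof and the surrounding text show that an inequality is meant.} We close this gap. The answer is $\alpha$, even if each agent writes at most one review.

Next we ask how fast the quality falls once $\Delta=\delta n$ is linear. The mechanism of~\cite{BDT} guarantees $\alpha-\delta$. We give a probabilistic mechanism whose loss is exponentially small in $1/\delta$, and we prove that an exponentially small loss is unavoidable. For fixed $\alpha$ the two bounds agree up to a constant factor in the exponent.

Lastly, \cite{BDT} showed that for sufficiently large $\delta$ no IC mechanism beats the trivial ones, which ignore the reviews. We prove that this already happens at half of their threshold, and at no smaller value. For $\alpha<1/2$ the latter claim needs a new probabilistic mechanism, which has positive quality for every $\delta<1/2$, however small $\alpha$ is. Table~\ref{tab} compares the bounds.

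\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Known from \cite{BDT} & This paper\\
\midrule
Best quality, $1\le\Delta=o(n)$ & between $\alpha$ and $(1+\alpha)/2$ & $\alpha$\\
Best quality, $\Delta=\delta n$, $\delta\to0$ & between $\alpha-\delta$ and $(1+\alpha)/2$ & $\alpha-e^{-\Theta(1/\delta)}$\\
A trivial mechanism is optimal & if $\delta\ge\min\{2(1-\alpha),1\}$ & iff $\delta\ge\min\{1-\alpha,\frac12\}$\\
\bottomrule
\end{tabular}
\caption{Bounds for probabilistic IC mechanisms, with $\alpha\in(0,1)$ fixed.}
\label{tab}
\end{table}

All our impossibilities start from one observation. Noise that leaves every score unchanged can conceal a change in a single review. Hence, in the worst case, an IC mechanism can make no use of the scores of the agents that $x$ reviewed when it classifies $x$, even if those agents have many other reviewers.

\subsection{Related work}
The closest work is~\cite{BDT}, whose model we use. We know of no later improvement of its bounds. The network in our Proposition~\ref{prp:alpha} is the one in their Proposition~10, with different weights. Our Proposition~\ref{prp:bip} follows a long chain of instances, as does their Proposition~11, but uses a complete bipartite graph in place of a clique. We also borrow their idea of rejecting agents who are unworthy whatever reviews they write.

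The study of IC (or impartial) selection in networks goes back to Alon et al.~\cite{AFPT} and Holzman and Moulin~\cite{HM}; see~\cite{OW} for a survey. Two lines of work are near to ours, though they study other objectives:
\begin{enumerate}[label=(\alph*)]
\item \emph{Worst-case selection}, which aims at a high in-degree for the selected agents. It includes multiplicative guarantees~\cite{FK}, additive guarantees~\cite{CCP,CFHK}, weighted reviews~\cite{KLMP,CGS} and a variable number of winners~\cite{CFK}.
\item \emph{Selection under a model of the reviews}, such as an underlying true ranking~\cite{MTZ} or correlated private information~\cite{NP}.
\end{enumerate}
Several ideas in our proofs have older sources. The chain in Proposition~\ref{prp:bip} is a version of Littlewood's puzzle about cards with consecutive numbers~\cite{Lit}. Proposition~\ref{prp:tree} uses a signed sum over a cube to cancel functions that miss a coordinate, an idea familiar from Walker's theorem on budget balance~\cite{Wal}. Lemma~\ref{lem:quota} scans the agents in order and judges each using only earlier ones, as in the permutation mechanism of~\cite{FK}. The proofs below are self-contained.

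\medskip
\emph{Paper organization.} Section~\ref{sec:model} gives the model and the three theorems. Section~\ref{sec:imp} proves the upper bounds on the quality, and Section~\ref{sec:mech} constructs the mechanisms. Section~\ref{sec:conc} describes what remains open.

\section{Model and main results}\label{sec:model}
Let $N=[n]$ be the set of agents, where $n$ is large. A \emph{network} $G$ is a directed graph on $N$, without loops or parallel edges, with a real weight in $[-1,1]$ on each edge. The weight of $(x,y)$ is the review of $y$ by $x$. We write $H_x$ for the set of agents that $x$ reviews, and $\cG(n,\Delta)$ for the family of networks with $|H_x|\le\Delta$ for all $x$.

The \emph{score} $s(x)$ is the average weight of the edges entering $x$, or $0$ if there are none. Fix $\alpha\in(0,1)$ and put
\[
k=\lceil\alpha n\rceil,\qquad m=n-k .
\]
Agent $x$ is \emph{worthy} if fewer than $\alpha n$ agents (equivalently, fewer than $k$) have a strictly higher score. Thus
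\begin{equation}\label{eq:unworthy}
x\text{ is unworthy}\iff |\{y\in N: s(y)\le s(x)\}|\le m .
\end{equation}
In particular there are at most $m$ unworthy agents.

\begin{defn}
A \emph{mechanism} $M$ assigns to every network $G$ and agent $x$ a probability $M(x,G)$ of being accepted as worthy. It is \emph{deterministic} if all these probabilities are $0$ or $1$. It is \emph{incentive-compatible} if changing the weights of the edges leaving $x$, with the edge set fixed, never changes $M(x,G)$.
\end{defn}

The expected number of misclassified agents and the \emph{coincidence} are
\[
\err(M,G)=\sum_{x\text{ worthy}}(1-M(x,G))+\sum_{x\text{ unworthy}}M(x,G),
\qquad
\cC(M,G)=1-\frac2n\err(M,G).
\]
For $\Delta=\Delta(n)$, the \emph{quality} of $M$ is\footnote{We use a lower limit so as not to assume convergence. Our upper bounds also hold for the upper limit.}
\[
Q_{\alpha,\Delta}(M)=\liminf_{n\to\infty}\ \inf_{G\in\cG(n,\Delta)}\cC(M,G).
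\]
Let $Q_{\alpha,\Delta}$ be the supremum of $Q_{\alpha,\Delta}(M)$ over IC mechanisms. For a constant $\delta\in(0,1]$ we abbreviate $Q_{\alpha,\lfloor\delta n\rfloor}$ to $Q_\alpha(\delta)$. We write $z^+=\max\{z,0\}$.

\subsection{Main results}
The first theorem settles the sublinear case.

\begin{thm}\label{thm:sub}
For every $\alpha\in(0,1)$ and $1\le\Delta=o(n)$, $Q_{\alpha,\Delta}=\alpha$. A deterministic mechanism attains this value.
\end{thm}
\begin{proof}
Proposition~\ref{prp:alpha} gives the upper bound. The lower bound is due to~\cite{BDT}, and also follows from Proposition~\ref{prp:det}.
\end{proof}

The second theorem shows that the value $\alpha$ is lost as soon as $\Delta$ is linear, but only by an exponentially small amount.

\begin{thm}\label{thm:exp}
Let $\alpha\in(0,1)$, $\delta\in(0,1]$ and $L=(1-\alpha)/\delta$. Then
\[
\frac{1-\alpha}{3}\left(\frac{\alpha}{48}\right)^{14L+1}\ \le\ \alpha-Q_\alpha(\delta)\ \le\ \delta\cdot\min\{1,\,10e^{-L/80}\}.
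\]
In particular, for fixed $\alpha$, $Q_\alpha(\delta)=\alpha-e^{-\Theta(1/\delta)}$ as $\delta\to0$.
\end{thm}
\begin{proof}
The left inequality is Proposition~\ref{prp:tree}. Proposition~\ref{prp:det} bounds the loss by $\delta$. For $L>4$, Proposition~\ref{prp:quota} bounds it by $10\delta e^{-L/80}$, and for $L\le4$ the minimum equals $1$.
\end{proof}

There are two \emph{trivial} mechanisms~\cite{BDT}. Accepting everyone makes $m$ errors in the worst case and has quality $2\alpha-1$. Accepting each agent with probability $1/2$ has quality $0$. Put
\[
\delta^*=\min\{1-\alpha,\tfrac12\},\qquad Q^0_\alpha=\max\{2\alpha-1,0\}=1-2\delta^* .
\]
The third theorem determines exactly when $Q^0_\alpha$ can be beaten.

\begin{thm}\label{thm:triv}
For every $\alpha\in(0,1)$ and $\delta\in(0,1]$,
\[
\alpha(\delta^*-\delta)^+\ \le\ Q_\alpha(\delta)-Q_\alpha^0\ \le\ 2(\delta^*-\delta)^+ .
\]
In particular, a trivial mechanism is optimal if and only if $\delta\ge\delta^*$.
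\end{thm}
\begin{proof}
The right inequality is Proposition~\ref{prp:bip}. For the left one we may assume $\delta<\delta^*$. If $\alpha\ge1/2$, Proposition~\ref{prp:det} gives quality at least $\alpha-\delta=Q_\alpha^0+(\delta^*-\delta)$. If $\alpha<1/2$, then $Q^0_\alpha=0$, and Proposition~\ref{prp:pair} gives quality at least $\frac{2\alpha}{1+\alpha}(\delta^*-\delta)\ge\alpha(\delta^*-\delta)$.
\end{proof}

\section{Impossibilities}\label{sec:imp}
Throughout this section $M$ is an IC mechanism and
\[
\cE=\sup_{G\in\cG(n,\Delta)}\err(M,G).
\]
We first replace $M$ by a rule that works directly with scores. A \emph{profile} is a vector $s\in\mathbb Z^N$. Its unworthy agents are defined by~\eqref{eq:unworthy}.

\begin{defn}
Fix sets $H_x\subseteq N\setminus\{x\}$ and a finite set $\Sigma$ of profiles. A \emph{blind rule} assigns a rejection probability $q_x(s)\in[0,1]$ to each $x\in N$ and $s\in\Sigma$, such that $q_x(s)=q_x(s')$ whenever $s$ and $s'$ agree outside $H_x$. Its error on $s$ is $\sum_{x\text{ worthy}}q_x(s)+\sum_{x\text{ unworthy}}(1-q_x(s))$.
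\end{defn}

\begin{lem}\label{lem:blind}
There is a blind rule with error at most $\cE$ on every $s\in\Sigma$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $|H_x|\le\Delta$ for all $x$, and every $s\in\Sigma$ is zero outside $\bigcup_xH_x$;
\item $|H_x|\le\Delta-1$ for all $x$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $E=\{(x,y):y\in H_x\}$, and let $d(y)$ be the in-degree of $y$. Let $\Lambda\subseteq\mathbb Z^E$ be the lattice of vectors whose entries on the edges entering $y$ sum to zero, for every $y$. Fix a basis of $\Lambda$, and let $\Lambda_J$ be the box of vectors whose coordinates in this basis lie in $\{1,\dots,J\}$. For every fixed $h\in\Lambda$,
\begin{equation}\label{eq:box}
\frac{|\{z\in\Lambda_J:z+h\in\Lambda_J\}|}{|\Lambda_J|}\longrightarrow1\qquad(J\to\infty).
\end{equation}
For $s\in\Sigma$ define $w^s\in\mathbb Z^E$ by $w^s_{(x,y)}=s(y)$. For $z\in\Lambda_J$ let $G(s,z)$ be the network with weights $\epsilon_J(w^s+z)$. Here $\epsilon_J>0$ is small enough that the weights lie in $[-1,1]$ for all such $s$ and $z$. The scores in $G(s,z)$ are $\epsilon_Js$, so its worthy agents are those of $s$. Hence the probabilities
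\[
q_x^J(s)=\frac1{|\Lambda_J|}\sum_{z\in\Lambda_J}\bigl(1-M(x,G(s,z))\bigr)
\]
have error at most $\cE$ on every $s\in\Sigma$.

Suppose that $s,s'\in\Sigma$ agree outside $H_x$. Let $c\in\mathbb Z^E$ equal $d(y)(s'(y)-s(y))$ on each edge $(x,y)$ leaving $x$, and zero on all other edges. Then $h=w^{s'}-w^s-c$ lies in $\Lambda$, and
\[
w^{s'}+z=w^s+(z+h)+c .
\]
Since $c$ changes only the reviews written by $x$, IC gives $M(x,G(s',z))=M(x,G(s,z+h))$ whenever $z,z+h\in\Lambda_J$. By~\eqref{eq:box}, $q^J_x(s)-q^J_x(s')\to0$. So any limit point of $(q^J)$ in the compact set $[0,1]^{N\times\Sigma}$ is the required rule.

(b) Add the edges of a directed Hamiltonian cycle and apply~(a). A rule that is blind for the enlarged sets is blind for the original ones.
\end{proof}

Two of our three upper bounds now follow quickly.

\begin{prop}\label{prp:alpha}
For all $\alpha$ and all $\Delta\ge1$, $Q_{\alpha,\Delta}\le\alpha$.
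\end{prop}
\begin{proof}
Split $N$ into a set $T$ of size $m$, a set $C$ of size $k-1$ and one agent $v$. Each member of $T$ reviews $v$, the members of $C$ form a directed cycle, and there are no other edges. Let $s^+$ and $s^-$ equal $0$ on $T$ and $2$ on $C$, with $s^\pm(v)=\pm1$. Take the blind rule of Lemma~\ref{lem:blind}(a).

An agent $x\in T$ has $k$ agents above it in $s^+$ and $k-1$ in $s^-$. So it is unworthy in $s^+$ and worthy in $s^-$. Since $q_x(s^+)=q_x(s^-)$, its two error probabilities sum to $1$. Thus $2\cE\ge m$, and $1-2\cE/n\le k/n\to\alpha$.
\end{proof}

\begin{prop}\label{prp:bip}
For all $\alpha$ and $\delta$, $Q_\alpha(\delta)\le1-2\min\{\delta,\,1-\alpha,\,\frac12\}$.
\end{prop}
\begin{proof}
Let $A,B$ be disjoint blocks of $b=\min\{\Delta-1,m,\lfloor n/2\rfloor\}$ agents. Put $H_x=B$ for $x\in A$, $H_x=A$ for $x\in B$, and $H_x=\emptyset$ otherwise. Choose a set $C$ of $(k-b)^+$ other agents, which is possible since $b\le m$ and $2b\le n$.

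For $j=1,\dots,J$, the profile $s_j$ gives the even one of the numbers $j,j+1$ to all of $A$ and the odd one to all of $B$. It gives $J+2$ to $C$ and $0$ to everyone else. Since $|C|<k\le|C|+b$, the higher of the two blocks is worthy and the lower is unworthy.

Take the blind rule of Lemma~\ref{lem:blind}(b). In passing from $s_j$ to $s_{j+1}$, only the lower block changes its score, from $j$ to $j+2$. Each member of the other block keeps its rejection probability and turns from worthy to unworthy. So the error on the higher block of $s_j$ and the error on the lower block of $s_{j+1}$ sum to $b$. Summing over $j<J$ gives $J\cE\ge(J-1)b$. Since $J$ is arbitrary, $\cE\ge b$.
\end{proof}

The last bound needs a larger construction. We show that a rule with error close to $m/2$ must reject almost exactly $m/2$ agents from each set in a certain family. We then find a signed combination of these sets in which every agent's contribution cancels, while the constant $m/2$ survives. Arranging the agents in a binary tree keeps the sets nearly equal in size and the coefficients only exponentially large.

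\begin{prop}\label{prp:tree}
For all $\alpha$ and $\delta$, with $L=(1-\alpha)/\delta$,
\[
Q_\alpha(\delta)\le\alpha-\frac{1-\alpha}{3}\left(\frac\alpha{48}\right)^{14L+1}.
\]
\end{prop}
\begin{proof}
Let $\ell$ be the least number of the form $2^h-1$ with $\ell\ge7L$, so that $\ell\le14L+1$. Take a complete rooted binary tree with $\ell$ nodes. Put
\[
b=\lfloor m/\ell\rfloor,\qquad u=\lfloor\alpha b/6\rfloor,
\]
and let $n$ be large enough that $u\ge\ell$. Choose disjoint sets of agents: a block $B_v$ of size $b+2u$ for each node $v$, and a set $V$ of size $4u$. They fit, since $\ell(b+2u)+4u\le m+6\ell u\le(1+\alpha)m\le n$.

For $x\in B_v$, let $H_x$ consist of $V$, the rest of $B_v$, and the blocks of the parent and children of $v$. For $x\in V$ let $H_x=V\setminus\{x\}$. All other sets $H_x$ are empty. For large $n$,
\[
|H_x|+1\le4(b+2u)+4u\le6b\le\tfrac67\delta n\le\Delta .
\]
For $T\subseteq N$ let $s_T$ be the profile that is $0$ on $T$ and $1$ elsewhere. The members of $T$ are unworthy exactly when $|T|\le m$. Apply Lemma~\ref{lem:blind}(b) to all these profiles. Write $q_x(T)$ for $q_x(s_T)$, and write $\cE=m/2+\eta$.

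\medskip
\emph{Step 1: the number of rejections is nearly constant.}
Let $R\subseteq\bigcup_vB_v$ satisfy $m-2u\le|R|\le m$, and put $f(R)=\sum_{x\in R}q_x(R)$. We claim that
\begin{equation}\label{eq:const}
|f(R)-m/2|\le3\eta .
\end{equation}
For $V'\subseteq V$, blindness gives $q_x(R\cup V')=q_x(R)$ for $x\in R$, and $q_y(R\cup V')=q_y(R\cup V)$ for $y\in V'$. Put $z=\sum_{y\in V}q_y(R\cup V)\ge0$. Since $|R\cup V|>m$, everyone is worthy in $s_{R\cup V}$, and so
\[
f(R)+z\le\cE .
\]
Now let $V'$ consist of the $m-|R|\le|V|/2$ members of $V$ with the smallest values $q_y(R\cup V)$. These values sum to at most $z/2$. All $m$ members of $R\cup V'$ are unworthy in $s_{R\cup V'}$, and so
\[
f(R)+z/2\ge m-\cE .
\]
Together these give $m/2-3\eta=2m-3\cE\le f(R)\le m/2+\eta$. Hence $\eta\ge0$ and~\eqref{eq:const} holds.

\medskip
\emph{Step 2: a cube of random sets.}
Let $\omega$ assign a bit $\omega_v\in\{0,1\}$ to each node, and put
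\[
t_v(\omega)=b+u\Bigl(\sum_{c\text{ child of }v}\omega_c-\omega_v\Bigr).
\]
Then $0\le t_v(\omega)\le|B_v|$ and $\sum_vt_v(\omega)=\ell b-u\,\omega_{\rm root}\in[m-2u,m]$. Form $R$ by choosing a uniformly random $t_v(\omega)$-subset of each $B_v$, independently. By~\eqref{eq:const}, $F(\omega)=\EE f(R)$ satisfies $|F(\omega)-m/2|\le3\eta$.

For $x\in B_v$ put $R_x=\{x\}\cup(R\setminus H_x)$. If $x\in R$ then $q_x(R)=q_x(R_x)$. The set $R_x$ is determined by the choices at nodes that are neither $v$ nor adjacent to $v$, so it is independent of the event $x\in R$. Therefore
\[
F(\omega)=\sum_vt_v(\omega)g_v(\omega),\qquad\text{where } g_v(\omega)=\frac1{|B_v|}\sum_{x\in B_v}\EE\,q_x(R_x).
\]
The bits of $v$ and of its children affect only the sizes chosen at $v$, its parent and its children. Hence $g_v$ does not depend on these bits, whereas $t_v$ depends on no others.

\medskip
\emph{Step 3: cancellation.}
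Let $n_v$ be the number of nodes in the subtree rooted at $v$, and let $\rho_v=n_vb/u\ge1$. Define signed weights
\[
\nu(\omega)=\prod_v\nu_v(\omega_v),\qquad \nu_v(1)=\rho_v,\quad \nu_v(0)=1-\rho_v .
\]
Each $\nu_v$ has total weight $1$, and hence so does $\nu$. Summing $t_v$ against these weights, over the bits of $v$ and its children, gives
\[
b+u\Bigl(\sum_{c\text{ child of }v}\rho_c-\rho_v\Bigr)=b\Bigl(1+\sum_{c\text{ child of }v}n_c-n_v\Bigr)=0 .
\]
By Step 2, $\sum_\omega\nu(\omega)F(\omega)=0$. It follows that
\[
\frac m2=\sum_\omega\nu(\omega)\Bigl(\frac m2-F(\omega)\Bigr)\le3\eta\sum_\omega|\nu(\omega)|
=3\eta\prod_v(2\rho_v-1)\le3\eta\Bigl(\frac{2b}u\Bigr)^{\ell}\prod_vn_v .
\]
For $j=1,\dots,h$ there are $2^{h-j}$ nodes with $n_v=2^j-1$. Hence
\[
\log_2\prod_vn_v\le\sum_{j=1}^hj2^{h-j}=2^{h+1}-h-2\le2\ell,
\]
and so $\eta\ge\frac m6\bigl(\frac u{8b}\bigr)^\ell$. Finally, $1-2\cE/n=k/n-2\eta/n$, and $u/b\to\alpha/6$ as $n\to\infty$. The bound follows from $\ell\le14L+1$.
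\end{proof}

\section{Non-trivial mechanisms}\label{sec:mech}
Each of the three mechanisms below classifies $x$ using only the unweighted graph and the scores of the agents outside $H_x$, which include $x$ itself. The reviews written by $x$ affect none of these data, so all three mechanisms are IC.

We begin with a deterministic mechanism, which shows the basic aim: reject about $m/2$ agents from the bottom. It has the same guarantee as the probabilistic mechanism of~\cite{BDT}, whose deterministic mechanism guarantees $\alpha-3\delta$.

\begin{prop}\label{prp:det}
There is a deterministic IC mechanism with at most $(m+\Delta+1)/2$ errors on every $G\in\cG(n,\Delta)$. Its quality is at least $\alpha$ if $\Delta=o(n)$, and at least $\alpha-\delta$ if $\Delta=\lfloor\delta n\rfloor$.
\end{prop}
\begin{proof}
If $\Delta>m$, accept everyone. Otherwise let $\theta=\lceil(m-\Delta)/2\rceil$ and list the agents by increasing score, breaking ties by index. Reject $x$ if and only if it is among the first $\theta$ agents of the list after $H_x$ is deleted. The first $\theta$ agents of the full list are rejected, and those after position $\theta+\Delta$ are accepted. The unworthy agents occupy the first $j$ positions for some $j\le m$. So every error is at a position in $(\min\{\theta,j\},\max\{\theta+\Delta,j\}]$. The number of errors is therefore at most
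\[
\max\{\Delta,\ \theta+\Delta-j,\ j-\theta\}\le\max\{\theta+\Delta,\ m-\theta\}\le(m+\Delta+1)/2.\qedhere
\]
\end{proof}

This mechanism loses $\delta$ because it controls the number of rejections only to within $\Delta$. Random sampling controls the expected number much more precisely.

\begin{prop}\label{prp:quota}
Let $1\le\Delta\le m/4$ and $\gamma=5\Delta e^{-m/(80\Delta)}$. There is an IC mechanism $M$ with $\err(M,G)\le m/2+\gamma$ for every $G\in\cG(n,\Delta)$. Consequently, if $L=(1-\alpha)/\delta>4$, then $Q_\alpha(\delta)\ge\alpha-10\delta e^{-L/80}$.
\end{prop}

The mechanism uses the following lemma, which we prove afterwards.

\begin{lem}\label{lem:quota}
With $\Delta$ and $\gamma$ as above, fix an unweighted graph with out-degrees at most $\Delta$. There are numbers $p_x(T)\in[0,1]$, for $x\in T\subseteq N$, such that:
\begin{enumerate}[label=(\alph*)]
\item $p_x(T)$ depends on $T$ only through $T\setminus H_x$;
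\item $\sum_{x\in T}p_x(T)\le m/2$ for every $T$;
\item $\sum_{x\in T}p_x(T)\ge m/2-\gamma$ whenever $|T|\ge m-\Delta$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prp:quota}]
Put $T_x=\{y:s(y)\le s(x)\}$ and $S_x=\{y:s(y)<s(x)\}$. Reject $x$ with the probability $q_x$ given by the first applicable rule:
\begin{enumerate}
\item If $|T_x\setminus H_x|\le m-\Delta$, then $q_x=1$.
\item If $|S_x\setminus H_x|\ge m/2$, then $q_x=0$.
\item Otherwise $q_x=p_x(T_x)$.
\end{enumerate}
By~(a), this uses only scores outside $H_x$. By~\eqref{eq:unworthy}, Rule 1 applies only to unworthy agents.

Let $t$ be the least score for which $T=\{y:s(y)\le t\}$ has more than $m-\Delta$ members, and let $S=\{y:s(y)<t\}$. Then $|S|\le m-\Delta$, so Rule 1 applies to every member of $S$. If $x\notin T$, then $|S_x\setminus H_x|\ge|T|-\Delta>m-2\Delta\ge m/2$. So every worthy agent outside $T$ is accepted by Rule 2.

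\emph{Case I: $|T|>m$.} The unworthy agents are exactly those in $S$, and errors occur only in $T\setminus S$. Each $x\in T\setminus S$ has $T_x=T$ and falls under Rule 2 or Rule 3, so $q_x\le p_x(T)$. By~(b), the error is at most $m/2$.

\emph{Case II: $|T|\le m$.} All members of $T$ are unworthy, so all worthy agents are accepted. The error is therefore at most $m-\sum_{x\in T}q_x$. If $|S|\ge m/2$, this is at most $m/2$. If $|S|<m/2$, Rule 2 applies to no member of $T$. Then $q_x\ge p_x(T)$ for all $x\in T$, and by~(c) the error is at most $m/2+\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quota}]
Every nonempty induced subgraph has a vertex of in-degree at most $\Delta$. By repeatedly removing such a vertex, order the agents so that each is reviewed by at most $\Delta$ later agents.

Mark the agents independently with probability $\lambda=1/(6\Delta)$. Call $x$ \emph{free} if no member of $H_x$ that precedes $x$ is marked. Let $K$ be the set of agents that are both marked and free. None of this depends on $T$. Let $Y=|K\cap T|$, and let $Y_{<x}$ count the members of $K\cap T$ that precede $x$. Define
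\[
p_x(T)=\EE\Bigl[\mathbf 1\{x\text{ is free}\}\cdot\min\bigl\{1,(\lambda m/2-Y_{<x})^+\bigr\}\Bigr].
\]
If $x$ is free, no earlier member of $K$ lies in $H_x$. This proves~(a). The mark of $x$ is independent of the expression in brackets, which involves only earlier marks. Hence
\begin{equation}\label{eq:sum}
\lambda\sum_{x\in T}p_x(T)=\EE\sum_{x\in K\cap T}\min\bigl\{1,(\lambda m/2-Y_{<x})^+\bigr\}=\EE\min\{Y,\lambda m/2\},
\end{equation}
which proves~(b).

For~(c) we bound $\EE e^{-Y/2}$. Put $\kappa=1-e^{-1/2}$ and $\beta=\lambda\kappa$, and reveal the marks in order. Let $Y_i$ count the members of $K\cap T$ among the first $i$ agents. Let $A_i$ count the members of $T$ after position $i$ who review no marked agent among the first $i$. Put
\[
Z_i=\exp(-Y_i/2-\beta A_i),\qquad\text{so that } Z_0=e^{-\beta|T|},\quad Z_n=e^{-Y/2}.
\]
Let $d_i$ be the number of later members of $T$ who review the $i$th agent. Then $d_i\le\Delta$ by the choice of the order, and $\sum_id_i\le\Delta|T|$.

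The first $i-1$ marks determine whether the $i$th agent is a free member of $T$. Suppose that it is. Then at step $i$ the count $A$ falls by one. If the agent is marked, $A$ falls by at most $d_i$ more and $Y_i=Y_{i-1}+1$. So the conditional expectation of $Z_i/Z_{i-1}$ is at most
\[
e^\beta\bigl(1-\lambda+\lambda e^{-1/2}e^{\beta d_i}\bigr)
\le e^\beta\bigl(1-\lambda\kappa+\lambda(e^{\beta d_i}-1)\bigr)
\le\exp\bigl(\lambda(e^{\beta d_i}-1)\bigr).
\]
Otherwise the conditional expectation is at most $1-\lambda+\lambda e^{\beta d_i}$, which obeys the same final bound. By convexity, $e^{\beta d_i}-1\le(d_i/\Delta)(e^{\kappa/6}-1)$. Multiplying over $i$ gives
\[
\EE e^{-Y/2}\le\exp\bigl(-\lambda|T|(\kappa+1-e^{\kappa/6})\bigr)\le\exp\bigl(-\tfrac{13}{40}\lambda|T|\bigr),
\]
since $\kappa>0.393$ and $e^{\kappa/6}<1.068$.

Now use~\eqref{eq:sum} and the inequality $z^+\le\frac2ee^{z/2}$. For $|T|\ge m-\Delta$,
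\[
\frac m2-\sum_{x\in T}p_x(T)=\frac1\lambda\EE\Bigl(\frac{\lambda m}2-Y\Bigr)^+
\le\frac2{e\lambda}\exp\Bigl(\frac{\lambda m}4-\frac{13}{40}\lambda(m-\Delta)\Bigr)
=\frac{12e^{13/240}}e\,\Delta e^{-m/(80\Delta)}\le\gamma.\qedhere
\]
\end{proof}

When $\alpha$ is small and $\delta$ is close to $1/2$, neither of the guarantees above is positive. Our last mechanism covers this range by adding up pairwise comparisons.

\begin{prop}\label{prp:pair}
There is an IC mechanism $M$ such that for every $G\in\cG(n,\Delta)$,
\[
\cC(M,G)\ge\frac{k(n-2\Delta)}{n(n+k)} .
\]
Consequently $Q_\alpha(\delta)\ge\alpha(1-2\delta)/(1+\alpha)$.
\end{prop}
\begin{proof}
For $x\ne y$, say that $x$ \emph{sees} $y$ if $y\notin H_x$. Define
\[
\varphi_{xy}=\begin{cases}
\sgn(s(x)-s(y)),&\text{if each sees the other},\\
1,&\text{if only $x$ sees the other and } s(x)\ge s(y),\\
-1,&\text{if only $x$ sees the other and } s(x)<s(y),\\
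-1,&\text{if only $y$ sees the other},\\
0,&\text{if neither sees the other},
\end{cases}
\]
where $\sgn0=0$. Let
\[
M(x,G)=\frac12+\frac{k+\sum_{y\ne x}\varphi_{xy}}{2(n+k)} .
\]
This number lies in $[0,1]$ and uses only scores outside $H_x$.

Let $\sigma_x=1$ if $x$ is worthy and $\sigma_x=-1$ otherwise. Fix a set $A$ of $k$ agents with the highest scores, breaking ties arbitrarily, and let $a_x$ be its indicator. Every member of $A$ is worthy. Also, if $x$ is worthy and $s(y)>s(x)$, then $y\in A$, because fewer than $k$ agents are above $x$. Let $\tau_{xy}=1$ if $x$ sees $y$ and $\tau_{xy}=-1$ otherwise. We claim that for all $x\ne y$,
\begin{equation}\label{eq:pair}
\sigma_x(a_y+\varphi_{xy})+\sigma_y(a_x+\varphi_{yx})\ \ge\ \tau_{xy}a_x+\tau_{yx}a_y .
\end{equation}

\emph{Case I: neither sees the other.} The claim is $\sigma_xa_y+\sigma_ya_x\ge-a_x-a_y$, which holds term by term.

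\emph{Case II: each sees the other.} If $\sigma_x=\sigma_y$, the two $\varphi$ terms cancel and both sides equal $a_x+a_y$. If, say, only $x$ is worthy, the left side is $2-a_x$ and the right side is $a_x\le1$.

\emph{Case III: exactly one, say $x$, sees the other.} The left side minus the right side is
\[
\begin{cases}
2a_y+\varphi_{xy}-1,&\text{if both are worthy},\\
1-\varphi_{xy},&\text{if neither is worthy},\\
2-2a_x,&\text{if only $x$ is worthy},\\
0,&\text{if only $y$ is worthy}.
\end{cases}
\]
The last three values are nonnegative. So is the first, since there $\varphi_{xy}=-1$ implies $s(y)>s(x)$ and hence $a_y=1$. This proves~\eqref{eq:pair}.

Sum~\eqref{eq:pair} over all unordered pairs and add the identities $\sigma_xa_x=a_x$. Since $\sum_ya_y=k$, we get
\[
\sum_x\sigma_x\Bigl(k+\sum_{y\ne x}\varphi_{xy}\Bigr)\ge\sum_xa_x\Bigl(1+\sum_{y\ne x}\tau_{xy}\Bigr)=\sum_{x\in A}(n-2|H_x|)\ge k(n-2\Delta).
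\]
The left side equals $n(n+k)\,\cC(M,G)$, because $\cC(M,G)=\frac1n\sum_x\sigma_x(2M(x,G)-1)$.
\end{proof}

\section{Conclusions}\label{sec:conc}
For each fixed $\alpha$, our results describe the best quality of a probabilistic IC mechanism as follows:
\begin{enumerate}
\item It equals $\alpha$ throughout the range $1\le\Delta=o(n)$.
\item For $\Delta=\delta n$ it is smaller, by $e^{-\Theta(1/\delta)}$ as $\delta\to0$.
\item It reaches the trivial value exactly at $\delta^*=\min\{1-\alpha,1/2\}$, and exceeds that value by $\Theta(\delta^*-\delta)$ for $\delta<\delta^*$.
\end{enumerate}
We have not determined the exact value of $Q_\alpha(\delta)$ for $0<\delta<\delta^*$, and we have not optimised the constants in Theorem~\ref{thm:exp}. The mechanisms of Propositions~\ref{prp:quota} and~\ref{prp:pair} are probabilistic, and we do not know whether deterministic ones can match them.

\end{document}
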